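# A short convergence proof of the generalized linearized alternating direction method of multipliers for two-block separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized linearized alternating direction method of multipliers (G-LADMM) of Chang, Liu, Zhao and Song linearizes both subproblems of a two-block separable convex program and allows the second proximal term to be indefinite. In this paper, we give a short, self-contained proof of its global convergence for finite-dimensional problems whose Lagrangian has a saddle point. The indefinite term is controlled by one application of the nonexpansiveness of the proximity operator. The proof needs no prediction-correction matrices, no free parameters and no case analysis. It applies whenever the sum $\gamma$ of the two dual stepsizes lies in $(0,2)$ and the proximal parameter satisfies $\tau\ge(2+\gamma)/4$. This domain contains that of Chang et al., and its boundary is the optimal threshold known for the generalized ADMM with one proximal term.

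**Keywords** alternating direction method of multipliers · linearization · indefinite proximal regularization · proximity operator · global convergence

**Mathematics Subject Classification** 65K10 · 90C25

## 1 Introduction.

Many models in statistics and imaging minimize a sum of two convex functions whose variables are coupled by a linear constraint. The alternating direction method of multipliers (ADMM) [1] treats the two functions in turn, and its linearized versions reduce a subproblem to the evaluation of a proximity operator. Linearization amounts to adding a proximal term. A smaller proximal term permits a longer step, so it is of interest to let this term be indefinite [2–5].

Chang, Liu, Zhao and Song [6] proposed such a method, called G-LADMM, and proved that it converges on an explicit domain of the proximal parameter $\tau$ and the stepsize sum $\gamma$. Their proof passes through ten lemmas. Its central device, which comes from He, Ma and Yuan [4], is to estimate a crossing term in two different ways and to average the results.

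We prove their theorem from two short lemmas. The first is the usual energy inequality, derived directly from monotonicity. It leaves one term of unknown sign. The second shows that this term is bounded below by a telescoping difference, because two consecutive iterates are values of the same nonexpansive map. Provided that a saddle point exists, adding the two inequalities gives convergence for all $\gamma\in(0,2)$ and $\tau\ge(2+\gamma)/4$. The threshold is known from [4,5,7]; the contribution of this paper is the proof.

Section 2 describes the model and the earlier analyses, and Section 3 recalls G-LADMM. Section 4 writes the iteration in terms of a proximity operator. Convergence is proved in Section 5, and Section 6 concludes.

## 2 The Model and Some Algorithms

The problem under study is

$$
\min\{f(x)+g(y)\mid Ax+By=c,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1}
$$

Here $\mathcal X$ and $\mathcal Y$ are closed convex subsets of finite-dimensional Euclidean spaces, $A$ and $B$ are linear maps into $\mathbb R^m$, and $c\in\mathbb R^m$. The functions $f$ and $g$, extended by $+\infty$ outside $\mathcal X$ and $\mathcal Y$, are closed, proper and convex. No rank condition is imposed on $A$ or $B$.

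Let $\sigma>0$ be the penalty parameter of ADMM. The $y$-subproblem is linearized by adding a proximal term with the operator $\tau r_B\mathcal I-\sigma B^*B$, where $r_B>\sigma\|B^*B\|$. He, Ma and Yuan [4] showed that the optimal threshold for $\tau$ in the classic ADMM is $3/4$. Gao and Ma [3] obtained a sufficient condition for a symmetric ADMM. The result closest to ours is due to Jiang, Wu and Cai [5], who determined the optimal threshold for the generalized ADMM of Eckstein and Bertsekas [8] with a proximal term in one subproblem. In terms of the relaxation factor $\gamma$, it is $(2+\gamma)/4$, as it is for the proximal augmented Lagrangian method [7].

General indefinite proximal operators are treated in [9,10] by writing them as differences of positive semidefinite operators. For the Chambolle–Pock method, the threshold $3/4$ corresponds to the stepsize bound $4/3$ [11,12]. Banert, Upadhyaya and Giselsson [13] obtained that bound, among others, from a Lyapunov function containing function values and the last increment.

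## 3 Generalized Linearized ADMM

### 3.1 Notations

We write $w=(x,y,\lambda)$ and denote by $\overline{\mathcal W}$ the set of saddle points of the Lagrangian $f(x)+g(y)-\langle\lambda,Ax+By-c\rangle$. Thus $\bar w\in\overline{\mathcal W}$ if and only if

$$
A^*\bar\lambda\in\partial f(\bar x),\qquad B^*\bar\lambda\in\partial g(\bar y),\qquad A\bar x+B\bar y=c. \tag{2}
$$

We assume that $\overline{\mathcal W}\neq\emptyset$. This is the form in which solvability is used in [6], and it is necessary for convergence to a point of $\overline{\mathcal W}$.

For a self-adjoint operator $D$, possibly indefinite, we put $\|a\|_D^2=\langle a,Da\rangle$. Then

$$
2\langle a,D(a-b)\rangle=\|a\|_D^2-\|b\|_D^2+\|a-b\|_D^2. \tag{3}
$$

We use two standard facts about a closed proper convex function $g$ [14, Sections 24 and 31]. The subdifferential $\partial g$ is monotone and has a closed graph. The proximity operator $\operatorname{prox}_g=(\mathcal I+\partial g)^{-1}$ is everywhere defined and nonexpansive.

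### 3.2 The Algorithm

**Algorithm 1 (G-LADMM [6] for problem (1).)**

*Step 0.* Choose $w^0$, real numbers $\alpha,\beta$, and parameters $\sigma>0$, $\tau>0$, $r_A>\sigma\|A^*A\|$ and $r_B>\sigma\|B^*B\|$. Put $k=0$ and

$$
\gamma=\alpha+\beta,\qquad D_A=r_A\mathcal I-\sigma A^*A\succ0,\qquad D_B=\tau r_B\mathcal I-\sigma B^*B.
$$

*Step 1.* Compute

$$
\begin{aligned}
x^{k+1}&=\arg\min_x\Big\{f(x)-\langle\lambda^k,Ax\rangle+\tfrac\sigma2\|Ax+By^k-c\|^2+\tfrac12\|x-x^k\|_{D_A}^2\Big\},\\
r^k&=Ax^{k+1}+By^k-c,\qquad \lambda^{k+\frac12}=\lambda^k-\alpha\sigma r^k.
\end{aligned}
$$

*Step 2.* Compute

$$
\begin{aligned}
y^{k+1}&=\arg\min_y\Big\{g(y)-\langle\lambda^{k+\frac12},By\rangle+\tfrac\sigma2\|\beta r^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|_{D_B}^2\Big\},\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\sigma\big(\beta r^k+B(y^{k+1}-y^k)\big).
\end{aligned}
$$

*Step 3.* Increase $k$ by one and go to Step 1.

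Both subproblems are strongly convex, so the iterates are well defined. Theorem 1 of [6] asserts that $\{w^k\}$ converges to a point of $\overline{\mathcal W}$ when $(\tau,\gamma)$ belongs to

$$
H_1=\Big\{(\tau,\gamma)\ \Big|\ \frac{4\gamma^2-5\gamma+10}{4\gamma^2-8\gamma+16}<\tau<1,\ \ 0<\gamma<2\Big\}.
$$

The full convergence domain given in [6] is $H_0\cup H_1$, where

$$
H_0=\Big\{(\tau,\gamma)\ \Big|\ \frac{\gamma^2-3\gamma+6}{\gamma^2-4\gamma+8}\le\tau<1,\ \ 0<\gamma<2\Big\}
$$

comes from [3]. In the analysis below we assume only

$$
0<\gamma<2,\qquad \tau r_B>\frac{2+\gamma}{4}\,\sigma\|B^*B\|. \tag{4}
$$

Section 5.3 verifies that (4) holds on $H_0\cup H_1$.

## 4 A Proximal Interpretation

We may assume that $\sigma=\tau r_B=1$. Indeed, put $s=\tau r_B$, and pass to the variables $(x,\sqrt s\,y,\lambda/\sqrt\sigma)$ and the data

$$
\sqrt\sigma A,\qquad \sqrt{\sigma/s}\,B,\qquad \sqrt\sigma c,\qquad f,\qquad g(\cdot/\sqrt s).
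$$

This transforms Algorithm 1 into the same algorithm with $\sigma=\tau r_B=1$, keeps $D_A$ and $\gamma$, and maps the saddle points onto the new saddle points.

With this normalization, $D_B=\mathcal I-B^*B$, and (4) says that $\varepsilon:=1-\frac{2+\gamma}{4}\|B\|^2$ is positive. Hence, for all $y$,

$$
\|y\|_{D_B}^2\ge\varepsilon\|y\|^2-\frac{2-\gamma}{4}\|By\|^2. \tag{5}
$$

Put $h^k=y^{k+1}-y^k$. The optimality conditions of the subproblems and the two multiplier updates read

$$
\left.
\begin{aligned}
A^*(\lambda^k-r^k)-D_A(x^{k+1}-x^k)&\in\partial f(x^{k+1}),\\
B^*\lambda^{k+1}-D_Bh^k&\in\partial g(y^{k+1}),\\
\lambda^{k+1}+Bh^k&=\lambda^k-\gamma r^k.
\end{aligned}
\right\} \tag{6}
$$

Since $D_B=\mathcal I-B^*B$, the last two lines give

$$
y^{k+1}=\operatorname{prox}_g(v^k),\qquad v^k:=y^k+B^*(\lambda^k-\gamma r^k)=y^k+B^*(\lambda^{k+1}+Bh^k). \tag{7}
$$

## 5 Convergence Analysis

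Lemmas 1 and 2 are stated under condition (4) and the normalization of Section 4.

### 5.1 Basic Properties

Define the quadratic form

$$
E(w)=\|x\|_{D_A}^2+\|y\|_{D_B}^2+\frac1\gamma\|\lambda+By\|^2-2\langle By,\lambda\rangle.
$$

This is the form $\|w\|_{\mathcal H}^2$ of [6], written in terms of the Douglas–Rachford variable $\lambda+By$ of [8].

**Lemma 1** *The form $E$ is positive definite. For all $\bar w\in\overline{\mathcal W}$ and $k\ge0$,*

$$
E(w^{k+1}-\bar w)+\|x^{k+1}-x^k\|_{D_A}^2+\varepsilon\|h^k\|^2+\frac{2-\gamma}{4}\big(4\|r^k\|^2-\|Bh^k\|^2\big)\le E(w^k-\bar w). \tag{8}
$$

*Proof* Completing the square in $\lambda$ gives

$$
E(w)=\|x\|_{D_A}^2+\big[\|y\|_{D_B}^2+(2-\gamma)\|By\|^2\big]+\frac1\gamma\|\lambda+(1-\gamma)By\|^2.
$$

By (5), the bracket is at least $\varepsilon\|y\|^2$, so $E$ is positive definite.

Write $(\hat x^k,\hat y^k,\hat\lambda^k)=w^k-\bar w$ and $z^k=\hat\lambda^k+B\hat y^k$. Then $A\hat x^{k+1}=r^k-B\hat y^k$ and $z^{k+1}=z^k-\gamma r^k$. Monotonicity of $\partial f$ and $\partial g$, applied to (2) and (6), yields

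$$
\begin{aligned}
\langle\hat x^{k+1},D_A(x^{k+1}-x^k)\rangle+\langle\hat y^{k+1},D_Bh^k\rangle
&\le\langle r^k-B\hat y^k,\hat\lambda^k-r^k\rangle+\langle B\hat y^{k+1},\hat\lambda^{k+1}\rangle\\
&=\langle r^k,z^k\rangle-\|r^k\|^2-\langle B\hat y^k,\hat\lambda^k\rangle+\langle B\hat y^{k+1},\hat\lambda^{k+1}\rangle.
\end{aligned}
$$

Multiply by $2$, use (3) on the left, and use $2\langle r^k,z^k\rangle=\frac1\gamma(\|z^k\|^2-\|z^{k+1}\|^2)+\gamma\|r^k\|^2$ on the right. The result is

$$
E(w^{k+1}-\bar w)+\|x^{k+1}-x^k\|_{D_A}^2+\|h^k\|_{D_B}^2+(2-\gamma)\|r^k\|^2\le E(w^k-\bar w).
$$

Applying (5) to $h^k$ gives (8). □

### 5.2 Investigating $4\|r^k\|^2-\|Bh^k\|^2$

This is the only term in (8) that can be negative. Define

$$
\varphi(h)=\frac2\gamma\|h\|^2-\|Bh\|^2,
$$

which is nonnegative because $\|B\|^2<\frac{4}{2+\gamma}<\frac2\gamma$.

**Lemma 2** *For all $k\ge1$,*

$$
4\|r^k\|^2-\|Bh^k\|^2\ge\varphi(h^k)-\varphi(h^{k-1}). \tag{9}
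$$

*Proof* Write $d=Bh^{k-1}$ and $r=r^k$. Using the first expression in (7) for $v^k$ and the second for $v^{k-1}$, we get $v^k-v^{k-1}=h^{k-1}-B^*(d+\gamma r)$. Since $\operatorname{prox}_g$ is nonexpansive and $\|B^*\|^2\le\frac4{2+\gamma}$,

$$
\begin{aligned}
\|h^k\|^2&\le\|h^{k-1}\|^2-2\langle d,d+\gamma r\rangle+\frac{4}{2+\gamma}\|d+\gamma r\|^2\\
&=\|h^{k-1}\|^2+\frac{2\gamma}{2+\gamma}\Big(2\gamma\|r\|^2+(2-\gamma)\langle d,r\rangle-\|d\|^2\Big)\\
&\le\|h^{k-1}\|^2+\frac\gamma2\big(4\|r\|^2-\|d\|^2\big),
\end{aligned}
$$

where the last step uses $\langle d,r\rangle\le\|r\|^2+\frac14\|d\|^2$. Multiplying by $2/\gamma$ and subtracting $\|Bh^k\|^2$ from both sides gives (9). □

### 5.3 Covering the Domains $H_0$ and $H_1$

Since $r_B>\sigma\|B^*B\|$, condition (4) holds whenever $0<\gamma<2$ and $\tau\ge(2+\gamma)/4$. This includes $H_1$ and $H_0$, because

$$
\frac{4\gamma^2-5\gamma+10}{4\gamma^2-8\gamma+16}-\frac{2+\gamma}{4}=\frac{(2-\gamma)(\gamma-1)^2}{4(\gamma^2-2\gamma+4)}\ge0
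$$

and

$$
\frac{\gamma^2-3\gamma+6}{\gamma^2-4\gamma+8}-\frac{2+\gamma}{4}=\frac{(2-\gamma)^3}{4(\gamma^2-4\gamma+8)}>0.
$$

### 5.4 Convergence

**Theorem 1** *Suppose that $\overline{\mathcal W}\ne\emptyset$ and that the parameters of Algorithm 1 satisfy (4). Then, from any starting point, the sequence $\{w^k\}$ converges to a point of $\overline{\mathcal W}$. In particular, this holds when $0<\gamma<2$ and $\tau\ge(2+\gamma)/4$, and hence for all $(\tau,\gamma)\in H_0\cup H_1$.*

*Proof* Normalize as in Section 4. For any $\bar w\in\overline{\mathcal W}$ and $k\ge1$, put

$$
V_k=E(w^k-\bar w)+\frac{2-\gamma}{4}\varphi(h^{k-1})\ge0.
$$

Substituting (9) into (8) gives

$$
V_{k+1}+\|x^{k+1}-x^k\|_{D_A}^2+\varepsilon\|h^k\|^2\le V_k.
$$

Thus $\{V_k\}$ converges, $\{w^k\}$ is bounded, $x^{k+1}-x^k\to0$ and $h^k\to0$. Consequently $E(w^k-\bar w)$ converges, and (8) forces $r^k\to0$. By the last line of (6), $w^{k+1}-w^k\to0$.

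Let $w^{k_j}\to w^\infty$ be a convergent subsequence. The graphs of $\partial f$ and $\partial g$ are closed, so passing to the limit in (6) and in the definition of $r^k$ shows that $w^\infty$ satisfies (2). We may therefore take $\bar w=w^\infty$ above. Then $E(w^k-w^\infty)$ converges, and it tends to zero along $\{k_j\}$. Since $E$ is positive definite, $w^k\to w^\infty$. □

**Remark 1** The proof also covers the variant in [6, Remark 2], where $D_A=0$ and $A$ has full column rank. Inequalities (8) and (9) are unchanged, and $E$ is positive definite in $(y,\lambda)$. Hence $\{(y^k,\lambda^k)\}$ is bounded, $h^k\to0$, $E(w^k-\bar w)$ converges and $r^k\to0$. The formula $x^{k+1}=(A^*A)^{-1}A^*(r^k-By^k+c)$ shows that $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$. The last paragraph of the proof then gives $(y^k,\lambda^k)\to(y^\infty,\lambda^\infty)$, and the same formula gives $x^k\to x^\infty$.

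**Remark 2** The threshold cannot be lowered, as an example of the kind used in [4,7] shows. Let $0<\gamma<2$ and $0<\tau<(2+\gamma)/4$. Take $\mathcal X=\{0\}$, $\mathcal Y=\mathbb R$, $f$ and $g$ zero on these sets, $A=1$, $B=2/\sqrt{2+\gamma}$ and $c=0$. The origin is a saddle point. Choose $\sigma=1$, $r_A=2$ and $r_B=1/\tau>B^2$. Then

$$
x^k=0,\qquad y^k=(-1)^k,\qquad \lambda^k=-\frac{2-\gamma}{2}By^k
$$

satisfies (6), so it is a nonconvergent orbit of G-LADMM.

**Remark 3** The main saving is in Lemma 2. The proof in [6], following [4], isolates the crossing term $\langle\lambda^k-\lambda^{k+1},B(y^k-y^{k+1})\rangle$. It bounds this term once by splitting $D_B$ into a positive and a negative part, bounds it again by an inequality with a free parameter, and averages the two bounds. The same steps appear for $\gamma=1$ in [10, Lemmas 2.4–2.7]. In [6], the parameter is then eliminated through five cases. The three-line estimate in Lemma 2 replaces all of these steps, and Lemma 1 replaces Lemmas 1–5 of [6]. Adding a quadratic function of the last increment to the energy is a device shared with [4,6,10,13], and the final subsequence argument is the standard one for Fejér monotone sequences.

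## 6 Conclusion.

For problem (1) with a saddle point, the convergence of G-LADMM follows from two comparisons. Monotonicity compares an iterate with a saddle point, and nonexpansiveness compares it with the preceding iterate. Together they prove the theorem of Chang et al. on the larger domain $0<\gamma<2$, $\tau\ge(2+\gamma)/4$, whose lower bound on $\tau$ cannot be reduced in general.
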